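# A SHORT PROOF OF THE MINIMAX BOUNDS FOR THRESHOLDING IN CORRELATED GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalifa and Mallat bounded the linear, non-linear and hard thresholding risks over an orthosymmetric set of signals, in Gaussian noise with an invertible covariance. We give a self-contained proof of their theorem, with the same constants, for real signals of size $N\ge2$. The main simplification concerns the factor $1.25$, which has rested on computer calculations of Bayes risks. Here it follows from the Cauchy–Schwarz inequality and ten values of elementary functions. The proof extends to circular complex noise.

## 1. INTRODUCTION

When a signal $f$ is observed through an invertible operator $U$ in Gaussian white noise, inverting $U$ produces data

$$X=f+Z,$$

where $Z$ is a centered Gaussian vector with a covariance $K$ that is generally not diagonal. The main theorem of Kalifa and Mallat [KM99, Theorem 1] states that thresholding is nearly minimax in a basis where $K$ is nearly diagonal and the signal set is orthosymmetric.

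The standard proof (see [KM03]) compares $Z$ with a noise having independent coordinates. It then invokes the oracle inequality of Donoho and Johnstone [DJ94] and the theory of hyperrectangles of Donoho, Liu and MacGibbon [DLM90].

The hardest ingredient is a scalar fact from [DLM90]: for a normal mean in $[-\tau,\tau]$, the linear minimax risk is at most $1.25$ times the minimax risk. There is little room, since the ratio is about $1.247$ near $\tau=1.6$. The bound was obtained by computing numerically the Bayes risks of discrete priors over a fine grid of $\tau$. Later evaluations [GJM94, MZ26] are also algorithmic, and we know of no earlier proof that can be checked by hand.

We use none of these results. The scalar bound is obtained by integrating the estimation error against test functions and applying Cauchy–Schwarz. This principle is classical [CR51, WW88]. Low [Low10] iterates it for the bounded normal mean, and Young [You26] lets the test function determine the prior, as we do. Our contribution is to take Gaussian test functions that are *narrower than the noise*. All integrals are then explicit, and the bound is accurate enough to reach $1.25$.

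Section 2 reduces the theorem to two scalar lemmas, which Section 3 proves.

## 2. MINIMAX RISKS IN CORRELATED NOISE

### 2.1. Oracle and Thresholding Risks

The signals, the noise and the orthonormal basis $\mathcal B=\{g_m\}_{0\le m<N}$ are real; complex coefficients are treated in Section 3.3. We write $f[m]=\langle f,g_m\rangle$ and $\sigma_m^2=\langle Kg_m,g_m\rangle$. The operator $K_d$ is diagonal in $\mathcal B$ with entries $\sigma_m^2$.

For a nonempty set $\Theta$, let $r_n(\Theta)$ and $r_l(\Theta)$ be the infima of $\sup_{f\in\Theta}\mathsf E\|DX-f\|^2$ over all estimators $D$ and over linear ones, respectively. For $a>0$ and $b\ge0$, set

$$\psi(a,b)=\frac{ab}{a+b}=\min_{w}\,\{w^2a+(1-w)^2b\}.$$

The oracle risk is

$$r_{\inf}(\Theta)=\sup_{f\in\Theta}\sum_m\psi(\sigma_m^2,f[m]^2).$$

The set $\Theta$ is *orthosymmetric* if it is stable under multiplication of the coordinates by arbitrary numbers of modulus at most $1$. Let $f^2$ be the vector with coordinates $f[m]^2$. The *quadratic convex hull* $\mathrm{QH}[\Theta]$ consists of the $x$ such that $x^2$ lies in the convex hull of $\{f^2:f\in\Theta\}$.

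Let $T=\sqrt{2\log N}$ and $s[m]=\sup_{f\in\Theta}|f[m]|$. The hard thresholding estimator keeps $X[m]$ when both $\sigma_m<s[m]$ and $|X[m]|>T\sigma_m$, and otherwise replaces it by $0$. Its maximum risk over $\Theta$ is $r_t(\Theta)$. We put

$$\bar\sigma^2=\frac1N\sum_{m:\ \sigma_m<s[m]}\sigma_m^2 .$$

This symbol is left undefined in [KM99]. Averaging over all $m$ instead gives a weaker theorem, whose upper bound on $r_t$ also holds trivially for $N=1$.

### 2.2. Conditioning Factor and Risk Bounds

**Theorem 1 (Kalifa and Mallat).** *Let $K$ be invertible and $N\ge2$. The operator norm $\lambda_{\mathcal B}=\|K_d^{1/2}K^{-1}K_d^{1/2}\|_S$ is at least $1$. If $\Theta$ is orthosymmetric in $\mathcal B$, then*

$$\frac1{\lambda_{\mathcal B}}\,r_{\inf}(\mathrm{QH}[\Theta])\le r_l(\Theta)\le r_{\inf}(\mathrm{QH}[\Theta])\tag{1}$$

*and*

$$\frac{r_{\inf}(\Theta)}{1.25\,\lambda_{\mathcal B}}\le r_n(\Theta)\le r_t(\Theta)\le(2\log N+1)\big(\bar\sigma^2+r_{\inf}(\Theta)\big).\tag{2}$$

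In the two lemmas, $z$ is a standard normal variable.

**Lemma 1.** *For every $\tau>0$ there is a prior for $\theta$ on $[-\tau,\tau]$ under which every estimator of $\theta$ from $\theta+z$ has mean square error at least $\frac45\,\tau^2/(1+\tau^2)$.*

**Lemma 2.** *Let $N\ge2$, $T=\sqrt{2\log N}$ and $\rho_T(x)=x\,\mathbf 1_{|x|>T}$. For every real $\mu$,*

$$\mathsf E\,(\rho_T(\mu+z)-\mu)^2\le(1+T^2)\Big(\frac1N+\frac{\mu^2}{1+\mu^2}\Big).$$

**Proof of Theorem 1.** As in [JS97], we measure correlation through the conditional variances $\nu_m^2=1/\langle K^{-1}g_m,g_m\rangle$. Cauchy–Schwarz applied to $w[m]=\langle K^{1/2}w,K^{-1/2}g_m\rangle$ gives

$$\nu_m^2\,w[m]^2\le\langle Kw,w\rangle\quad\text{for all }w.\tag{3}$$

Taking $w=g_m$ shows that $\sigma_m^2/\nu_m^2\ge1$. This ratio is a diagonal entry of $K_d^{1/2}K^{-1}K_d^{1/2}$, so it is at most $\lambda_{\mathcal B}$. Hence $\lambda_{\mathcal B}\ge1$, and

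$$\psi(\nu_m^2,b)\ge\psi(\sigma_m^2,b)/\lambda_{\mathcal B}\quad\text{for all }b\ge0.\tag{4}$$

*Linear lower bound.* Let $y=\sum_jp_jf_j^2$ be a convex combination with $f_j\in\Theta$. Draw $f_j$ with probability $p_j$ and give its coordinates independent random signs. This defines a centered random signal $F\in\Theta$ with uncorrelated coordinates of variances $y[m]$. If $w$ is row $m$ of a linear estimator, then (3) gives

$$\mathsf E\,(\langle w,F+Z\rangle-F[m])^2\ge(1-w[m])^2y[m]+w[m]^2\nu_m^2\ge\psi(\nu_m^2,y[m]).$$

Sum over $m$, apply (4), and take the supremum over $y$.

*Linear upper bound.* Let $\Theta'\subset\Theta$ be finite, and let $y$ maximize $J(y)=\sum_m\psi(\sigma_m^2,y[m])$ on the convex hull of $\{f^2:f\in\Theta'\}$. Put $a[m]=y[m]/(\sigma_m^2+y[m])$, so that $\partial_mJ(y)=(1-a[m])^2$. At any $f\in\Theta'$, the estimator with coordinates $a[m]X[m]$ has risk

$$\sum_m\big(a[m]^2\sigma_m^2+(1-a[m])^2f[m]^2\big)=J(y)+\langle\nabla J(y),f^2-y\rangle .$$

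The last term is nonpositive because $y$ is a maximizer, so the risk is at most $r_{\inf}(\mathrm{QH}[\Theta])$. For each $f$ this is a closed condition on $a\in[0,1]^N$. By compactness, a single $a$ satisfies it for all $f\in\Theta$. This proves (1), by the hardest rectangle idea of [DLM90].

*Non-linear lower bound.* Fix $f\in\Theta$. Draw the coordinates of $F$ independently, with $F[m]/\nu_m$ following the prior of Lemma 1 for $\tau=|f[m]|/\nu_m$, and $F[m]=0$ if $f[m]=0$. Then $F\in\Theta$. Let $X=F+Z$.

To estimate $F[m]$, reveal all the other coordinates of $F$, which can only lower the Bayes risk. As a function of $F[m]$, the likelihood $\exp(-\frac12\langle K^{-1}(X-F),X-F\rangle)$ is proportional to $\exp(-(Y_m-F[m])^2/(2\nu_m^2))$, where

$$Y_m=\nu_m^2\Big\langle K^{-1}\Big(X-\sum_{k\ne m}F[k]g_k\Big),g_m\Big\rangle=F[m]+\nu_m^2\langle K^{-1}Z,g_m\rangle .$$

The posterior of $F[m]$ is therefore its posterior given $Y_m$ alone. The noise in $Y_m$ has variance $\nu_m^2$, so Lemma 1 bounds the mean square error below by $\frac45\psi(\nu_m^2,f[m]^2)$. Sum over $m$, apply (4), and take the supremum over $f$.

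*Thresholding upper bound.* If $\sigma_m<s[m]$, Lemma 2 bounds the risk of coordinate $m$ by

$$(1+T^2)\big(\sigma_m^2/N+\psi(\sigma_m^2,f[m]^2)\big).$$

Otherwise $|f[m]|\le\sigma_m$, and that risk is $f[m]^2\le2\psi(\sigma_m^2,f[m]^2)$, with $2\le1+T^2$. Summing over $m$ gives the last inequality of (2). The inequality $r_n\le r_t$ holds by definition. ∎

## 3. SCALAR ESTIMATION

Let $\phi_\theta$ be the density of $\theta+z$, and write $\phi=\phi_0$.

### 3.1. Bounded Normal Mean

**Proof of Lemma 1.** For a bounded odd estimator $\delta$, let $R(\theta)^2=\int(\delta-\theta)^2\phi_\theta$, with $R\ge0$. The function $R$ is even. It suffices to find a positive measure $\omega$ on $[0,\tau]$, of total mass $|\omega|$, such that

$$\tau\le\int R\,d\omega\ \text{ for every such }\delta,\qquad|\omega|^2\le\tfrac54(1+\tau^2).\tag{5}$$

Indeed, take as prior the symmetrization of $\omega/|\omega|$. Its posterior mean is bounded and odd, so Jensen's inequality shows that the Bayes risk is at least $\tau^2/|\omega|^2$. By Cauchy–Schwarz, the mass condition in (5) holds whenever

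$$|\omega|\le p+q\tau\quad\text{with}\quad p^2+q^2\le\tfrac54.\tag{6}$$

*Test functions.* With $\|h\|_\theta^2=\int h^2/\phi_\theta$, Cauchy–Schwarz also gives

$$\Big|\int(\delta-\theta)\,h\Big|\le\|h\|_\theta\,R(\theta).\tag{7}$$

Let $h_c$ be the normal density with mean $c$ and variance $v\le1$. Put $u=2-v$ and $\kappa=(uv)^{-1/4}$. Completing the square yields

$$\int\frac{h_ah_b}{\phi_\theta}=\kappa^2\exp\Big(\frac{(a+b-2\theta)^2}{4u}-\frac{(a-b)^2}{4v}\Big).$$

We need the two norms

$$A(d)=\|h_{\theta-d}\|_\theta=\kappa\,e^{d^2/(2u)},\qquad B(c)=\tfrac12\|h_c-h_{-c}\|_0=\kappa\sqrt{\frac{e^{c^2/u}-e^{-c^2/v}}2}.$$

By (7), $\tau-\int\delta h_c\le A(\tau-c)R(\tau)$. Since $\delta$ is odd, $\int\delta h_c=\frac12\int\delta\,(h_c-h_{-c})\le B(c)R(0)$. Adding these inequalities gives

$$\tau\le A(\tau-c)\,R(\tau)+B(c)\,R(0).\tag{8}$$

This is the first condition of (5), for a measure of mass $A(\tau-c)+B(c)$.

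*The function $B$ is first concave and then convex on $[0,\infty)$.* Put $\epsilon=1-v$, $y=c^2/(uv)$ and $\chi(y)=y\coth y$. Then $B^2=\kappa^2e^{-\epsilon y}\sinh y$, and differentiation gives

$$uv\,\frac{B''(c)}{B(c)}=\chi'(y)+(1+\epsilon^2)\,y-\epsilon\,(1+2\chi(y)).$$

We have $\chi''=2(\chi-1)/\sinh^2y\ge0$, and hence $\chi'\le\chi'(\infty)=1$. The right side above therefore has $y$-derivative at least $(1-\epsilon)^2>0$, which proves the claim.

The formulas for $A$ and $B$ give the following values, each within $10^{-5}$.

| $v=0.7$ | $v=0.65$ |
|---|---|
| $A(0.9)=1.39810$ | $A(0.93)=1.42334$ |
| $B(0.6)=0.61480$ | $B(0.87)=0.87663$ |
| $B'(0.6)=0.95596$ | $B'(0.87)=0.94174$ |
| $B(0.9)=0.90142$ | $B(1.07)=1.07457$ |

*Case $\tau\le0.9$.* Use (8) with $v=1$ and $c=0$, so that $|\omega|^2=e^{\tau^2}$. The inequality $e^y\le\frac54(1+y)$ holds at $y=0$ and at $y=0.81$, since $e^{0.81}<2.25$. By convexity it holds in between.

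*Case $0.9\le\tau\le1.8$.* Use (8) with $v=0.7$ and $c=\tau-0.9$. Let $\ell$ be the tangent to $B$ at $0.6$. Since $\ell(0.9)>0.9015>B(0.9)$, the point $0.6$ lies in the concave part of $B$. Thus $B\le\ell$ on the concave part, and then on the rest of $[0,0.9]$ by convexity. Consequently

$$|\omega|\le A(0.9)+\ell(\tau-0.9)\le0.579+0.956\,\tau .$$

Since $0.579^2+0.956^2<1.25$, condition (6) holds.

*Case $1.8\le\tau\le2$.* Use (8) with $v=0.65$ and $c=\tau-0.93$. The function $A(0.93)+B(\tau-0.93)-0.99\,\tau$ has a negative derivative at $\tau=1.8$. On $[1.8,2]$ it therefore decreases as long as it is concave, and is convex afterwards, so its maximum is at an endpoint. Both endpoint values are below $0.519$. Hence $|\omega|\le0.519+0.99\,\tau$, and (6) holds because $0.519^2+0.99^2<1.25$.

*Case $\tau\ge2$.* Take $v=0.7$, $t=\tau-2$, $\theta=t+0.4$ and $h=h_{t+1.1}$. Let $b(y)=\int\delta\phi_y$. Then $b(0)=0$, and (7) gives the Cramér–Rao inequality

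$$b'(y)=\int(\delta(x)-y)(x-y)\,\phi_y(x)\,dx\le R(y).$$

We apply (7) to $h$ at $\tau$, apply it to $h-1.1\,\phi_t$ at $\theta$, and integrate $b'$:

$$\begin{aligned}
\tau-\textstyle\int\delta h&\le A(0.9)\,R(\tau),\\
\textstyle\int\delta h-1.1\,b(t)+0.1\,\theta&\le L\,R(\theta),\\
1.1\,b(t)&\le1.1\textstyle\int_0^tR(y)\,dy .
\end{aligned}$$

Here $L=\|h-1.1\,\phi_t\|_\theta$. Since $\phi_t(x)/\phi_\theta(x)=e^{0.08-0.4(x-t)}$, we find

$$L^2=\kappa^2e^{0.49/1.3}-2.2\,e^{-0.304}+1.21\,e^{0.16}=1.3248\ldots,$$

so $A(0.9)+L<2.55$.

The three left sides add up to $2.04+1.1\,t$. The right sides add up to the integral of $R$ against a measure of mass at most $2.55+1.1\,t$. Multiplying that measure by $\tau/(2.04+1.1\,t)$ gives the first condition of (5), with

$$|\omega|\le\tau+\frac{0.51\,\tau}{2.04+1.1\,t}\le\tau+\frac12,$$

because $2.04+1.1\,t\ge1.02\,\tau$. This is (6) with $p=\frac12$ and $q=1$. ∎

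### 3.2. Hard Thresholding

Following [DJ94], we combine a bound that is quadratic in $\mu$ with a uniform one. A non-asymptotic inequality for hard thresholding, with the larger oracle term $\min(\mu^2,1)$, is given in [She09].

**Proof of Lemma 2.** Let $r$ be the risk and $\eta=(1+T^2)/N$. We may assume $\mu\ge0$. We show that

$$r\le\eta+\tfrac32\mu^2\qquad\text{and}\qquad r\le\eta+T^2-\tfrac12 .\tag{9}$$

Averaging these with weights $1/(1+\mu^2)$ and $\mu^2/(1+\mu^2)$ gives the lemma. We use $T>1$, $\phi\le\frac25$ and $y\phi(y)\le\frac14$.

For the first bound, let $G(y)=\int_y^\infty x^2\phi(x)\,dx$. Then

$$G''(y)=(y^3-2y)\phi(y)\le\max\{y^3\phi(y),\,-2y\phi(y)\}\le\tfrac12 .$$

It follows that

$$r\le\mu^2+G(T-\mu)+G(T+\mu)\le2G(T)+\tfrac32\mu^2 .$$

Moreover, $2G(T)=2T\phi(T)+2\,\mathsf P(z>T)\le(0.8\,T+1)/N\le\eta$.

For the second bound, write

$$r=1+\mathsf E\big\{(\mu^2-z^2)\mathbf 1_{|\mu+z|\le T}\big\}.$$

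With $x=\mu+z$, we have $\mu^2-z^2=x^2+2x(\mu-x)$, which is negative for $x<0$. Hence $r\le1+I$, where

$$I=\int_0^T\big(x^2+2x(\mu-x)_+\big)\,\phi(\mu-x)\,dx .$$

It remains to show that $T^2-I+\eta\ge\frac32$.

If $T\le\frac52$, then $I\le\frac2{15}T^3+\frac14T^2\le\frac7{12}T^2$. Therefore

$$T^2-I+\eta\ge\tfrac56\log N+\tfrac2N\ge\tfrac56\big(1+\log\tfrac{12}5\big)>\tfrac32 .$$

If $T\ge\frac52$, note that among densities bounded by $\frac25$, the integral of $x^2$ over $[0,T]$ is largest for the uniform density on $[T-\frac52,T]$. Thus

$$I\le\Big(T^2-\tfrac52T+\tfrac{25}{12}\Big)+2T\,\mathsf E z_+\le T^2-1.7\,T+\tfrac{25}{12}<T^2-2 .\qquad∎$$

### 3.3. Extension and Scope

The proof of Theorem 1 is complete, and the following remarks are not needed for it.

*Complex coefficients.* The theorem also holds for complex signals in circular complex Gaussian noise, with squared moduli in place of squares and complex multipliers in the definition of orthosymmetry. The linear bounds are unchanged. For the non-linear lower bound, draw the real and imaginary parts of $F[m]$ independently and apply Lemma 1 to each, with amplitude $|f[m]|/\sqrt2$ and noise variance $\nu_m^2/2$.

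It remains to check (9) when $\mathsf E|z|^2=1$, and a rotation lets us take $\mu\ge0$. The function $k(y)=\mathsf E\{|z|^2\mathbf 1_{|z|^2>y}\}=(1+y)e^{-y}$ is decreasing and $1/e$-Lipschitz on $[0,\infty)$. Since $(T-\mu)_+^2\ge T^2/2-\mu^2$,

$$r\le\mu^2+k\big((T-\mu)_+^2\big)\le\eta+(1+1/e)\,\mu^2 .$$

Next, $r\le1+I$ still holds, with $\phi$ replaced by the density of $\operatorname{Re}z$, which is at most $\frac47$. For $T\le\frac74$ we again get $I\le\frac7{12}T^2$. For $T\ge\frac74$, the uniform density argument gives $T^2-I\ge(\frac74-\frac47)T-\frac{49}{48}>1$. This lower bound exceeds $\frac32$ if $T\ge2.2$, and $\eta>\frac12$ otherwise.

*Soft thresholding.* The last constant in (2) requires the hard rule, which is the one displayed in [KM99]. Take $K=\mathrm{Id}$ and $\Theta=[-2T,2T]^N$, and let $N\to\infty$. At a vertex, soft thresholding has risk $T^2+1-o(1)$ per coordinate, whereas (2) allows only $T^2+\frac34+o(1)$.

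*Deconvolution.* Theorems 2–5 of [KM99] concern the application to deconvolution and are not reproved here.

## 4. CONCLUSION

The Kalifa–Mallat bounds follow from two scalar inequalities, each with a direct proof. No least favorable prior, minimax theorem or numerical integration is needed. The computer calculation behind the factor $1.25$ is replaced by Gaussian test functions and four ranges of $\tau$. Since correlation enters only through (3) and (4), the same proof allows $\lambda_{\mathcal B}$ to be replaced by the largest diagonal entry of $K_d^{1/2}K^{-1}K_d^{1/2}$, which is never greater.
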